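\documentclass[pre,preprint]{revtex4}
\usepackage{amssymb,amsmath}
\newcommand{\ave}[1]{\langle #1 \rangle}

\begin{document}

\title{A sharp threshold for cooperation under rare mutation among all
reactive strategies of the discounted donation game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the iterated prisoner's dilemma with benefit $b$ and cost $c$, replicator
dynamics is unchanged if time is reversed and cooperation is exchanged with
defection. Mutation breaks this duality. We determine the global consequence on
the whole cube of stochastic reactive strategies. We assume an infinite
well-mixed population, error-free play, a fixed continuation probability
$\delta<1$, and mutants drawn from a fixed density bounded away from zero and
infinity. There is a sharp threshold $\kappa$. For $c/b<\kappa$, the
time-averaged cooperation rate tends to one as the mutation rate tends to zero,
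uniformly over all initial states, pure defection included. For $c/b>\kappa$, a
population of unconditional defectors keeps defecting under rare mutation. The
condition $c/b<\kappa$ means that tit-for-tat earns more against a random mutant
than its dual, suspicious tit-for-tat. For uniform mutation, $\kappa$ has a
closed form, which approaches $1-1/(2\ln 2)\approx 0.279$ as $\delta\to1$. The
cooperative conclusion also holds in the stationary state of the Moran process,
if the population is large enough and errors are rare enough for the given
mutation rate.
\end{abstract}

\maketitle

\section{Introduction}

It is easier to explain why cooperation lasts than how it begins. Consider the
donation form of the prisoner's dilemma, in which a player may pay a cost $c$ to
give the co-player a benefit $b$, with $0<c<b$. Suppose that each round is
followed by another with probability $\delta\in(0,1)$. Reciprocators can then
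resist defectors when $c/b<\delta$~\cite{axelrod,five}. Unconditional defection
remains an equilibrium, however, so this rule does not tell us where evolution
will go.

The classical setting for that question is the set of reactive
strategies~\cite{ns90,ns92}. Such a strategy is a point
$z=(y,p,q)\in\Sigma\equiv[0,1]^3$. It cooperates with probability $y$ in the
first round, $p$ after the co-player's cooperation, and $q$ after the
co-player's defection. Examples are unconditional defection, AllD $=(0,0,0)$,
unconditional cooperation, AllC $=(1,1,1)$, tit-for-tat, TFT $=(1,1,0)$, and
suspicious tit-for-tat, STFT $=(0,1,0)$. Let $\gamma(z,z')$ be $1-\delta$ times
the expected number of rounds in which $z$ cooperates with $z'$. The payoff of
$z$ is
\begin{equation}
\pi(z,z')=b\,\gamma(z',z)-c\,\gamma(z,z').
\end{equation}
A population is a probability measure $x$ on $\Sigma$. We extend $\pi$ and
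$\gamma$ bilinearly to measures and write $\Gamma(x)\equiv\gamma(x,x)$ for the
cooperation rate. Replicator dynamics (RD) with mutation reads
\begin{equation}
\frac{dx}{dt}=\left[\pi(z,x)-\pi(x,x)\right]x+\mu(\nu-x).
\label{e.rd}
\end{equation}
Thus each individual is replaced at rate $\mu$ by a mutant drawn from a
probability measure $\nu$. Throughout, $\nu$ has a density between two positive
constants. Equation~\eqref{e.rd} is a locally Lipschitz differential equation in
the total-variation norm that preserves probability measures, so it has a unique
solution $x_t$ for all $t\ge0$.

Baek, Yi, and Jeong~\cite{baek} found that the mutation-free RD of AllC, AllD,
and TFT is self-dual under time reversal and the exchange of AllC with AllD. The
same symmetry later appeared in adaptive dynamics with longer
memory~\cite{laporte,balabanova}. A perturbative calculation in Ref.~\cite{baek}
also showed that mutation stabilizes the interior fixed point and, if $c/b$ is
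below about $1/3$, shifts it toward cooperation by $O(\mu)$. The authors
suggested that the strategy set should ultimately come from a general
constraint, such as memory length. We therefore ask whether mutation still
favors cooperation when all reactive strategies compete, and whether it can
decide the outcome.

Analytic work on RD in this game has mostly treated three
strategies~\cite{imhof05,brandt,toupo,nunez} or finite sets of zero-determinant
strategies without mutation~\cite{akin}. On the full reactive space, finite
populations have been studied under weak selection, or with one mutant at a
time, in which case they cycle between cooperation and
defection~\cite{imhof10,baek16}. Recent simulations show that mutation can
greatly increase cooperation when many mutants are present at
once~\cite{tkadlec,nowak26}. Diversity has a similar effect on gradient learners,
for which convergence to TFT has been proved with the dynamics restricted to an
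edge of the strategy space~\cite{wolfe}. We know of no earlier theorem that
identifies the outcome of Eq.~\eqref{e.rd} from arbitrary initial states.

Our criterion is a single payoff difference,
\begin{equation}
\Delta\equiv\pi(\mathrm{TFT},\nu)-\pi(\mathrm{STFT},\nu)
=(1-\delta)\int\frac{b\delta(p-q)-c}{1-\delta^2(p-q)}\,d\nu .
\label{e.delta}
\end{equation}
It has the sign of $\kappa-c/b$, where
\begin{equation}
\kappa\equiv\frac1\delta\left(1-\frac1I\right)<\delta,\qquad
I\equiv\int\frac{d\nu}{1-\delta^2(p-q)} .
\end{equation}
If $\nu$ is uniform, $r=p-q$ has density $1-|r|$, and
\begin{equation}
\kappa=\frac1\delta\left[1-\frac{\delta^4}
{(1+\delta^2)\ln(1+\delta^2)+(1-\delta^2)\ln(1-\delta^2)}\right].
\label{e.kappa}
\end{equation}
This is about $0.150$ at $\delta=0.9$ and $0.249$ at $\delta=0.99$, and it tends
to $1-1/(2\ln2)$ as $\delta\to1$. We will prove the following.

\medskip\noindent\textbf{Theorem.} {\it Fix $b$, $c$, $\delta$, and $\nu$ as
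above.
\begin{enumerate}
\item[(i)] Let $c/b<\kappa$. For every $\varepsilon>0$ there is $\mu_0>0$ such
that, for $0<\mu<\mu_0$ and every initial state,
\[
\liminf_{T\to\infty}\frac1T\int_0^T\Gamma(x_t)\,dt\ \ge\ 1-\varepsilon .
\]
\item[(ii)] Let $c/b>\kappa$. There are $\varepsilon_0,\mu_0,K>0$ such that the
following holds for $0<\mu<\mu_0$. If AllD has an initial fraction of at least
$1-\varepsilon_0$, then $\limsup_t\Gamma(x_t)\le K\mu$. If $c/b<\delta$ and TFT
has an initial fraction of at least $1-\varepsilon_0$, then
$\liminf_t\Gamma(x_t)\ge1-K\mu$.
\item[(iii)] Let $c/b>\delta$. For every $\varepsilon>0$ there is $\mu_0>0$ such
that $\limsup_t\Gamma(x_t)\le\varepsilon$ for $0<\mu<\mu_0$ and every initial
state.
\end{enumerate}}

Below the threshold, then, an arbitrarily small mutation rate has an effect of
order one, and the initial state does not matter.

A formal calculation explains $\Delta$. In an AllD population, a mutant with
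cooperation rate $\gamma_0$ loses $c\gamma_0$, so its abundance settles at
$\mu\nu/(c\gamma_0)$. Against this mutant, STFT earns
$\gamma_0\delta[b\delta(p-q)-c]/[1-\delta^2(p-q)]$ more than AllD does. The
factor $\gamma_0$ cancels, and STFT grows at the rate
$\mu\delta\Delta/[c(1-\delta)]$. The idea that standing variation can reward
conditional behavior is from Ref.~\cite{mcnamara} (see also
Ref.~\cite{spichtig}), and drift along a set of equilibria is studied in
Ref.~\cite{binmore}. The work lies in excluding every other long-run behavior,
and the proof does not use this calculation.

\section{Duality and Its Breaking}

\subsection{Payoff structure}

Put $\rho=\delta(p-q)$ and define
\begin{equation}
l=\frac{(1-\delta)y+\delta q}{1-\rho},\quad g=1-l,\quad
v=\frac{1+\rho}{1-\rho},\quad u=v-\theta,\quad \theta=\frac{b+c}{b-c}>1 .
\end{equation}
Here $l$ is the cooperation rate in self-play. The variable $v$ measures
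responsiveness and lies in $[1/V,V]$, where $V=(1+\delta)/(1-\delta)$. We have
$\theta<V$ exactly when $c/b<\delta$. For $v\ge1$ every $l\in[0,1]$ occurs,
whereas the smallest $l$ for $v<1$ is $(1-v)/2$. In the coordinates $(v,l)$,
AllD is $(1,0)$, STFT is $(V,0)$, and TFT is $(V,1)$. A prime will refer to a
second strategy $z'$.

The cooperation rates satisfy $\gamma(z,z')=(1-\rho)l+\rho\gamma(z',z)$ and the
same equation with the players exchanged. Hence
$\gamma(z,z')-l'=(1-\rho)(l-l')/(1-\rho\rho')$, and $\gamma(z',z)-l'$ is $\rho'$
times this quantity. We obtain Eq.~\eqref{e.delta}, as well as
\begin{equation}
\pi(z,z')-\pi(z',z')=(b-c)\frac{(l-l')\,u'}{v+v'},\qquad
\frac{\gamma(z,z')+\gamma(z',z)}2=\frac{v'l+vl'}{v+v'} .
\label{e.pay}
\end{equation}
These are forms of the known payoff formulas for reactive and zero-determinant
strategies~\cite{ns90,press,akin}. The second gives
\begin{equation}
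\Gamma\le2\ave{l},\qquad 1-\Gamma\le2\ave{g}.
\label{e.gamma}
\end{equation}
Here $\ave{h}_X=\int h\,dX$, and we omit the subscript when the measure is clear.

We choose units with $b-c=1$ and assume $\mu\le1$. The letter $K$ denotes
constants $\ge1$ that depend only on $b,c,\delta,\nu$ and may change from line to
line. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide such
constants. A subscript on $K$ shows a further dependence. We write
$h_\pm=\max(\pm h,0)$.

For a finite positive measure $X$, define
\begin{equation}
\psi_X(v,l)=\int\frac{(l-l')u'}{v+v'}\,dX(z')\equiv lF_X(v)+B_X(v).
\end{equation}
Since $(v+\theta)/(v+v')=1-u'/(v+v')$, we have
\begin{align}
(v+\theta)F_X(v)&=\ave{u}_X-\int\frac{u'^2}{v+v'}\,dX,\label{e.F}\\
(v+\theta)B_X(v)&=-\ave{lu}_X+\int\frac{l'u'^2}{v+v'}\,dX.\label{e.B}
\end{align}
The first expression is nondecreasing in $v$. The second is nonincreasing and
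convex. Note that $\Delta=F_\nu(V)$. Therefore $\Delta>0$ implies
$\bar u\equiv\ave{u}_\nu>0$, and in particular $\theta<V$. Likewise, $\Delta<0$
implies $F_\nu<0$ on all of $[1/V,V]$.

By Eq.~\eqref{e.pay}, RD becomes
\begin{equation}
\frac{dx}{dt}=(\psi_x-\lambda)x+\mu\nu,\qquad\lambda\equiv\ave{\psi_x}_x+\mu .
\label{e.rd2}
\end{equation}
The duality is now visible. The map $(y,p,q)\mapsto(1-y,1-q,1-p)$ preserves $v$
and sends $l$ to $1-l$, so it reverses time when $\mu=0$. It exchanges AllC with
AllD and TFT with STFT. Moreover, $\ave{u\psi_x}_x=0$ by antisymmetry, so
$m\equiv\ave{u}_x$ obeys
\begin{equation}
\frac{dm}{dt}=-\lambda m+\mu\bar u .
\label{e.m}
\end{equation}
Without mutation, the hyperplane $m=0$ cannot be crossed. It generalizes the
invariant line of the three-strategy model~\cite{brandt}. With mutation and
$\bar u>0$, it can be crossed only upward, which gives time a direction. To
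prove (i), we show that every orbit crosses it (Sec.~\ref{s.escape}) and
cooperates afterward (Sec.~\ref{s.coop}).

\subsection{Cohorts of mutants}

As is usual for this type of mutation~\cite{kingman}, we sort individuals by the
time of their last mutation. Let $X_{s,t}=\int_s^tx_\tau\,d\tau$ and
$\Lambda_{s,t}=\int_s^t\lambda\,d\tau$, and write $\psi_{s,t}$ for
$\psi_{X_{s,t}}$. For any $t_0\le t$, Eq.~\eqref{e.rd2} gives
\begin{equation}
x_t=e^{\psi_{t_0,t}-\Lambda_{t_0,t}}x_{t_0}
+\mu\int_{t_0}^te^{\psi_{s,t}-\Lambda_{s,t}}\,\nu\,ds .
\label{e.cohort}
\end{equation}
We call the first term \emph{ancestral}, and the integrand the \emph{cohort} of
age $a=t-s$. We always take $t_0\ge1$, and we may move it forward at will. Three
elementary properties of $\nu$ will be needed.

(a) The strategies with a given $v\in[1,V)$ form a rectangle in $(y,q)$. Under
Lebesgue measure on it, $l$ is a sum of independent uniform variables on $[0,w]$
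and $[0,1-w]$, where $w=(1-\delta)/(1-\rho)\ge1-\delta$. Hence $(v,l)$ has
density $\asymp l(1-l)$ on $1\le v\le V'$, with constants depending on $V'<V$.
Furthermore, let the conditional law at any $v\in[1,V)$ be weighted by $e^{Fl}$.
The mean of $l$ is then $\lesssim1/|F|$ if $F<0$, and it is $\gtrsim1/k$ if
$F\ge-k$ with $k\ge1$.

(b) We have $l\asymp y+q$ and $g\asymp(1-y)+(1-p)$, so $1/l$ and $1/g$ are
$\nu$-integrable. Since $v<1$ means $p<q$, we also have, for $k\ge0$ and
$i=0,1$,
\[
\int e^{-kl}d\nu\lesssim(1+k)^{-2},\qquad
\int_{v<1}l^ie^{-kl}d\nu\asymp(1+k)^{-3-i}.
\]

(c) If $h$ has Lipschitz constant $O(n)$ on $\Sigma$, with $n\ge1$, then
\[
e^{\max h}\lesssim n^3\int e^h\,d\nu,\qquad
e^{\max h}\lesssim n^6\int lu^2e^h\,d\nu .
\]
To see this, integrate over a cube of side $1/n$ containing a maximizer. On a
fixed fraction of that cube, both $l$ and $|u|$ are $\gtrsim1/n$.

Because $|\psi_x-\lambda|\le K$, the cohorts of age at most one give
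\begin{equation}
x_t\gtrsim\mu\nu\qquad(t\ge1).
\label{e.floor}
\end{equation}
The cohorts born in $[t_0,t_0+1]$ have total mass at most one. By (c), therefore,
\begin{equation}
\exp\left(\max_\Sigma\psi_{t_0,t}-\Lambda_{t_0,t}\right)\lesssim t^3/\mu
\qquad(t\ge t_0+1).
\label{e.regret}
\end{equation}
In particular, the ancestral mass of a set tends to zero if, on that set,
$\psi_{t_0,t}$ lies below its maximum by an amount growing linearly in $t$.

\section{Escape from Defection}
\label{s.escape}

We show that, if $\Delta>0$ and $\mu$ is small, every orbit enters the region
$m>0$. Suppose otherwise. By Eq.~\eqref{e.m}, there are then mutation rates
$\mu_j\to0$ and orbits with $m<0$ at all times. In this section, ``eventually''
means for all large $j$ and then all large $t$. The symbol $o(\cdot)$ refers to
$j\to\infty$, after taking $\limsup_t$. By Eq.~\eqref{e.F}, $X=x_t$ and
$X=X_{s,t}$ both satisfy
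\begin{equation}
-F_X(v)\asymp|\ave{u}_X|+\ave{u^2}_X\quad\mbox{uniformly in }v.
\label{e.Fneg}
\end{equation}

\subsection{Selection does not become weak}

Let $U_\eta=\{1+\eta\le v\le V-\eta\}$ with small $\eta>0$. Take $X=X_{s,t}$, and
let $v_1$ maximize $B_X$ on $[1+\eta,V-\eta]$. By Eq.~\eqref{e.B}, the function
$(v+\theta)[B_X(v)-B_X(v_1)]$ has second derivative $\gtrsim\ave{lu^2}_X$, and it
vanishes at $v_1$. Hence $B_X\ge B_X(v_1)+\ave{lu^2}_X/K_\eta$ on at least one of
the intervals $[1,1+\eta/2]$ and $[V-\eta/2,V-\eta/4]$. Also,
$\ave{lu^2}_X\gtrsim\mu a$ by Eq.~\eqref{e.floor}.

By (a), the $v$-marginal of $e^{\psi_X}\nu$ on $[1,V-\eta/4]$ is comparable to
$e^{B_X}(1+|F_X|)^{-2}$. The last factor varies only by a bounded ratio, owing to
Eq.~\eqref{e.Fneg}. Therefore,
\begin{equation}
\int_{U_\eta}e^{\psi_{s,t}}d\nu\le
K_\eta\,e^{-\mu a/K_\eta}\int_{\Sigma\setminus U_\eta}e^{\psi_{s,t}}d\nu .
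\label{e.split}
\end{equation}
Since $\psi_X\le B_X$, the same comparison shows that the ancestral mass of
$U_\eta$ tends to zero. Now fix $\eta$ with $1+\eta<\theta<V-\eta$. A fraction of
the population bounded away from zero eventually lies outside $U_\eta$, so that
\begin{equation}
\ave{u^2}_{x_t}\gtrsim1,\qquad -F_{x_t}(v)\asymp1 .
\label{e.strong}
\end{equation}

\subsection{The population approaches $l=0$}
\label{s.br}

We use the relation between RD and best replies to time averages~\cite{hsv}. In
the weak topology, consider all sequences whose $j$th term belongs to the
$\omega$-limit set of the $j$th orbit. Let $\Omega$ be the set of their limit
points, and $\mathcal C$ its closed convex hull. Let $S$ be the closure of the
union of the supports of the measures in $\Omega$. Every $x\in\mathcal C$ is
supported in $S$, has $m\le0$, and satisfies Eq.~\eqref{e.strong}.

We claim that every $z\in S$ maximizes $\psi_x$ for some $x\in\mathcal C$. Let
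$z$ be a point without this property. By compactness, there are $\varepsilon>0$,
an open set $U\ni z$, and a closed convex neighborhood of $\mathcal C$ in which
$\psi_x\le\max\psi_x-\varepsilon$ on $U$. Eventually $x_t$ lies in that
neighborhood, and so does $X_{s,t}/a$ if $t_0$ is large. By (c), a cohort of age
$a$ has a fraction $\lesssim(1+a)^3e^{-\varepsilon a}$ of its mass in $U$. The
cohorts younger than $A$ have total mass at most $\mu Ae^{KA}$, and the ancestral
mass of $U$ tends to zero. Letting $t$, $j$, and $A$ tend to infinity in this
order gives $x(U)=0$ for all $x\in\Omega$. Thus $z\notin S$, as claimed.

Since $F_x<0$, it follows that $l=(1-v)_+/2$ on $S$. Take $z\in S$ with the
smallest $v$, and suppose that $v<1$. For any $x\in\mathcal C$, substitution
gives
\[
\psi_x(1,0)-\psi_x(z)=-(1-v)\int u'h(v')\,dx,\qquad
h(v')\equiv\frac{\min\{v'/(1+v'),\,1/2\}}{v+v'} .
\]
For $v\le v'\le1$ we have $h(v')\ge h(1)$, because this is equivalent to
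$(1-v')(v'-v)\ge0$. For $v'\ge1$, $h$ is strictly decreasing. Hence
$u'h(v')<u'h(\theta)$ on $S$ unless $u'=0$, and the integral is strictly less
than $h(\theta)m\le0$. So AllD does strictly better than $z$ against every
$x\in\mathcal C$, which contradicts the claim. We conclude that $l=0$ on $S$,
that is,
\begin{equation}
\beta\equiv\mu+\limsup_{t\to\infty}\ave{l}_{x_t}\longrightarrow0
\qquad(j\to\infty).
\label{e.beta}
\end{equation}

This subsection has used only $m<0$ and Eq.~\eqref{e.strong}. Both hold for every
orbit when $c/b>\delta$, since $u\le V-\theta<0$ in that case. Together with
Eq.~\eqref{e.gamma}, this proves part (iii) of the theorem.

\subsection{Balance between mutation and selection}

Choose $t_0$ so that Eq.~\eqref{e.strong} and $\ave{l}\le2\beta$ hold from then
on. Then $B_x$, $dB_x/dv$, and $\lambda$ are $O(\beta)$. For $X=X_{s,t}$,
therefore,
\begin{equation}
\psi_{s,t}-\Lambda_{s,t}=-l\,|F_X(v)|+O(\beta a),\qquad |F_X|\asymp a .
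\label{e.decay}
\end{equation}

The mean of $l$ in a cohort of age $a$ is $\lesssim1/a$. On $v\ge1$, this follows
from (a). On $v<1$, we have $1-v\le2l$, so $|B_X(v)-B_X(1)|\lesssim\beta al$. For
small $\beta$, this gives $B_X(1)-\psi_X\asymp al$, and the bound follows from
(b). We have also shown that $\psi_X\le\max\psi_X-al/K$ on all of $\Sigma$, so
the ancestral contribution to $\ave{l}$ tends to zero.

Use Eq.~\eqref{e.decay} for ages between $a_1$ and $a_2$, and the bound on the
mean for larger ages. The contribution to $\ave{l}$ of all cohorts older than
$a_1$ is then at most
\begin{equation}
K\mu\,e^{K\beta a_2}\int e^{-a_1l/K}d\nu+\frac{K}{a_2}.
\label{e.old}
\end{equation}
With $a_1=0$ and $a_2=A/\beta$, we obtain $\beta\le K\mu e^{KA}+K\beta/A$. A large
fixed $A$ yields $\beta\lesssim\mu$.

It follows that $dx/dt=O(\mu)$ in total variation. For fixed $a_1$, the cohorts
younger than $a_1$ thus contribute
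\[
[1+o(1)]\,\mu\nu\int_0^{a_1}l\,e^{-al|F_{x_t}|}\,da
=[1+o(1)]\,\mu\nu\,\frac{1-e^{-a_1l|F_{x_t}|}}{|F_{x_t}|}
\]
to the measure $l\,x_t$. Apply Eq.~\eqref{e.old} with $a_2=A/\mu$, and let $t$,
$j$, $a_1$, and $A$ tend to infinity in this order. Since
$B_x(V)=-\ave{lu/(V+v)}_x$, we find
\begin{equation}
B_{x_t}(V)=-\mu\int\frac{u\,d\nu}{(V+v)\,|F_{x_t}(v)|}+o(\mu).
\label{e.balance}
\end{equation}

\subsection{Growth of suspicious tit-for-tat}

By Eq.~\eqref{e.decay}, the cohorts younger than $A/\mu$ have total mass
$\lesssim\mu e^{KA}\int d\nu/l$. By Eq.~\eqref{e.split}, each older cohort has a
fraction at most $K_\eta e^{-A/K_\eta}$ of its mass in $U_\eta$. The set
$v<1-\eta$ has mass at most $2\ave{l}/\eta$. As $A$ and $\eta$ are arbitrary, the
population concentrates at $v=1$ and $v=V$.

Write $m_\pm=\ave{u_\pm}$, so that $|m|=m_--m_+$. We then have
$F_{x_t}(v)=m_+/(v+V)-m_-/(v+1)+o(1)$, that is,
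\[
(V+v)\,|F_{x_t}(v)|=|m|+\frac{(V-1)\,m_-}{1+v}+o(1).
\]
Both sides are $\gtrsim1$ by Eq.~\eqref{e.strong}. Substitution in
Eq.~\eqref{e.balance} gives
\[
B_{x_t}(V)+\frac{\mu\bar u}{|m|}
=\frac{\mu}{|m|}\int\frac{u\,\chi(v)}{V+v}\,d\nu+o(\mu),\qquad
\chi(v)\equiv\frac{(V-1)(V+v)}{(1+v)|m|/m_-+V-1}.
\]
Because $|m|\le m_-$, the function $\chi$ is nondecreasing and at least $V-1$.
Hence $u\chi(v)\ge u\chi(\theta)$, and the integral is at least $(V-1)\Delta>0$.
Since $|m|\le\theta$, the left-hand side is eventually at least $\mu/K$.

Equation~\eqref{e.m} gives $-\lambda=\mu\bar u/|m|+d\ln|m|/dt$. It also gives
$|m|\gtrsim\mu$, since otherwise $dm/dt\ge\mu\bar u/2$ until $m$ reaches zero. For
large $t_0$, therefore,
\[
\psi_{t_0,t}(\mathrm{STFT})-\Lambda_{t_0,t}\ge\mu(t-t_0)/K-\ln(K/\mu).
\]
This contradicts Eq.~\eqref{e.regret}. For small $\mu$, every orbit thus reaches
$m>0$, where it remains.

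\section{Persistence of Cooperation}
\label{s.coop}

We now assume only that $\bar u>0$ and $m(t_0)>0$. Integration of Eq.~\eqref{e.m}
gives
\begin{equation}
e^{-\Lambda_{t_0,t}}\le\frac{m(t)}{m(t_0)},\qquad
\mu\int_{t_0}^te^{-\Lambda_{s,t}}ds\le\frac{m(t)}{\bar u}.
\label{e.weight}
\end{equation}
We first show that responsive strategies become cooperative, in the sense that
$f\equiv g\,(v-1)_+$ has a small average. We then show that they suppress the
remaining defectors.

For a positive measure $X$ with $\ave{u}_X\ge0$, put
\[
n=\ave{u}+\ave{u^2}+|\ave{lu}|,\qquad M=\max(0,\max_\Sigma\psi_X),\qquad
J=M+\ave{lu^2}+|\ave{lu}| .
\]
By Eqs.~\eqref{e.F} and \eqref{e.B}, $\psi_X$ and its first two derivatives are
$O(n)$. For $v\ge1$, Eq.~\eqref{e.B} also gives
\[
(v+\theta)[M-B(v)]=(1+\theta)[M-B(1)]
+(v-1)\left[M+\int\frac{l'u'^2\,dX}{(1+v')(v+v')}\right].
\]
All terms on the right are nonnegative. Moreover, $|B(1)|\le M+[M-B(1)]$ and
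$|\ave{lu}|\lesssim|B(1)|+\ave{lu^2}$. Hence $M-B(v)\gtrsim(v-1)J$. Since
$\psi_X(v,l)=l\psi_X(v,1)+gB(v)\le lM+gB(v)$ for $v\ge1$, we obtain
\begin{equation}
\psi_X\le M-fJ/K\quad\mbox{on }\Sigma .
\label{e.gap}
\end{equation}
For $X=X_{t_0,t}$, Eq.~\eqref{e.floor} gives $J\gtrsim\mu(t-t_0)$, while
$e^{M-\Lambda_{t_0,t}}$ grows at most polynomially by Eqs.~\eqref{e.regret} and
\eqref{e.weight}. The ancestral contribution to $\ave{f}$ therefore tends to zero.

\subsection{A self-improving inequality}

To apply Eq.~\eqref{e.gap} to the cohorts, we need $J\gtrsim n$ uniformly in
$\mu$. For $R\ge1$, consider the inequality
\begin{equation}
\Bigl\langle gu+\frac{u^2}{2\theta}\Bigr\rangle\le R\ave{lu^2}+\frac12\ave{u}.
\label{e.R}
\end{equation}
It is equivalent to $\ave{u}/2+\ave{u^2}/(2\theta)\le\ave{lu}+R\ave{lu^2}$, so it
implies $n\lesssim RJ$. It is linear, so it passes from the states $x_\tau$ to
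their integral $X_{s,t}$. In the Appendix we prove that, if $X$ satisfies
$\ave{u}_X\ge0$ and Eq.~\eqref{e.R}, then $Y=e^{\psi_X}\nu$ satisfies
\begin{equation}
\Bigl\langle gu+\frac{u^2}{2\theta}\Bigr\rangle_Y\le
KR^\sigma\ave{lu^2}_Y+\frac{\bar u}2 ,
\label{e.key}
\end{equation}
where $\sigma\in(0,1)$ depends only on $\theta$.

Suppose that $x_t$ satisfies Eq.~\eqref{e.R} for all $t\ge t_0$, and sum
Eq.~\eqref{e.key} over the cohorts. By Eq.~\eqref{e.weight}, the terms $\bar u/2$
add up to at most $m/2$. For the ancestral term, use
\begin{equation}
gu+\frac{u^2}{2\theta}\le K\,gu_+-\frac12\,gu_-+lu^2 ,
\label{e.point}
\end{equation}
which holds because $u_-<\theta$. As $gu_+\le f$, the ancestral part of
$\ave{gu_+}$ tends to zero, so it is smaller than $\ave{lu^2}_{x_t}\gtrsim\mu$ at
late times. Thus $x_t$ satisfies Eq.~\eqref{e.R} at all late times with
$KR^\sigma$ in place of $R$.

By Eq.~\eqref{e.floor}, we may start from $R=K/\mu$. Finitely many repetitions
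bring $R$ down to a constant independent of $\mu$ and of the orbit. After moving
$t_0$ forward, we may therefore assume that Eq.~\eqref{e.R} holds with $R=K$, and
that $J\gtrsim n$ for every cohort.

\subsection{Responsive strategies cooperate}

Take a cohort with $n\ge A\ge1$, and put $Y=e^{\psi_{s,t}}\nu$. On the set
$f\ge n^{-1/2}$, Eq.~\eqref{e.gap} and (c) give
$e^{\psi_{s,t}}\le e^{-\sqrt n/K}(1+Kn^3\ave{1}_Y)$. Hence
$\ave{f}_Y\lesssim A^{-1/2}(1+\ave{1}_Y)$. By Eq.~\eqref{e.weight}, all such
cohorts together contribute $O(A^{-1/2})$ to $\ave{f}_{x_t}$.

Now take a cohort with $n<A$. Equation~\eqref{e.R} gives
$|\ave{lu}|\le\ave{lu}+K\ave{u^2}$ at every time. It follows that
$\int_s^t\max|\psi_{x_\tau}|\,d\tau\lesssim A$, so selection changes any frequency
by a factor of at most $K_A$ during $[s,t]$. The mutants born after $s$ then give
$x_\tau\ge\mu(\tau-s)\nu/K_A$ for $0\le\tau-s\le\min(a,1/\mu)$. Therefore,
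\[
A>\ave{u^2}_{X_{s,t}}\ge\mu\min(a,1/\mu)^2/K_A .
\]
For small $\mu$, this forces $a\le K_A\mu^{-1/2}$, so these cohorts have total
mass at most $K_A\sqrt\mu$. Since $A$ is arbitrary,
\begin{equation}
\limsup_{t\to\infty}\ave{f}_{x_t}\longrightarrow0\quad(\mu\to0),
\quad\mbox{uniformly over the orbits.}
\label{e.fsmall}
\end{equation}

\subsection{The remaining defectors}

Recall that $m_\pm=\ave{u_\pm}$, where now $m_+>m_-$. In $\ave{u_+\psi_x}_x$, the
pairs with $u,u'>0$ cancel by antisymmetry. Hence
\[
\ave{u_+\psi_x}_x=\iint\frac{u_+u'_-\,(g-g')}{v+v'}\,dx\,dx'
\le m_+\left(\ave{f}-\frac{\ave{gu_-}}{2V}\right).
\]
So $dm_+/dt\le m_+Q+K\mu$, where $Q\equiv\ave{f}-\ave{gu_-}/(2V)-\lambda$. We also
have $Q\ge-Km_+-\mu$, because $|\psi_x|\lesssim m_+$. These two bounds give
\[
\frac{d}{dt}\ln(m_++\sqrt\mu)\le Q+K\sqrt\mu .
\]
The left-hand side averages to zero over long times, and $\Lambda_{t_0,t}$ is
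bounded below by Eq.~\eqref{e.weight}. Consequently,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\ave{gu_-}\,dt
\lesssim\limsup_{t\to\infty}\ave{f}+\sqrt\mu .
\]
Finally, $(\theta-1)g\le f+gu_-$. Equations~\eqref{e.fsmall} and \eqref{e.gamma},
together with Sec.~\ref{s.escape}, prove part (i) of the theorem.

\section{Bistability above the Threshold}

Let $\Delta<0$. We treat the two statements of part (ii) together. For the
resident $z_0=$ AllD, put $\ell=l$, $v_0=1$, and $d(v)=v-1$. For $z_0=$ TFT, where
$\theta<V$ is assumed, put $\ell=g$, $v_0=V$, and $d(v)=V-v$. In both cases
$d(v)\ge-2\ell$ and $u_0\equiv v_0-\theta\ne0$. As long as $F_x$ has the sign of
$u_0$,
\[
\psi_x(z)-\psi_x(z_0)=-\ell\,|F_x(v)|+d(v)W(v),\qquad
W(v)\equiv\int\frac{\ell'u'\,dx}{(v+v')(v_0+v')} .
\]
Let $\xi$ be the restriction of $x$ to $\Sigma\setminus\{z_0\}$, divided by the
fraction of $z_0$, and let $\|\xi\|$ be its mass. It satisfies
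\[
\frac{d\xi}{dt}=[\psi_x-\psi_x(z_0)]\,\xi+\mu(1+\|\xi\|)\,\nu .
\]
For small $\varepsilon>0$, suppose that up to time $t$ we have
\begin{equation}
\|\xi\|\le\varepsilon,\qquad\int_0^t\max_vW(v)_+\,d\tau\le\varepsilon .
\label{e.boot}
\end{equation}
Then $W=O(\varepsilon)$ and $F_x=u_0/(v+v_0)+O(\varepsilon)$. Put
$\phi(v)=|u_0|/(v+v_0)$. Over a time interval of length $a$, the integral of
$\psi_x-\psi_x(z_0)$ lies between $-(\ell\phi+K\varepsilon)a$ and
$-\ell(\phi-K\varepsilon)a+K\varepsilon$. Therefore,
\begin{equation}
\frac{\ell\,(1-e^{-\ell t/K})}{\ell\phi+K\varepsilon}\,\mu\nu\ \le\ \ell\,\xi_t\
\le\ \frac{1+K\varepsilon}{\phi}\,\mu\nu+K\ell\,e^{-\ell t/K}\xi_0 .
\label{e.sandwich}
\end{equation}
Use the upper bound where $u'>0$ and the lower bound where $u'<0$. For $t\ge A$,
this gives
\[
(1+\|\xi\|)\,W(v)\le\mu\left[\frac{F_\nu(v)}{|u_0|}+E\right]
+K\int\ell\,e^{-\ell t/K}d\xi_0 ,
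\]
where $E$ is independent of $\mu$ and $v$, and $E\to0$ as $\varepsilon\to0$ and
$A\to\infty$ by dominated convergence. Since $F_\nu<0$ on $[1/V,V]$, we can fix
$\varepsilon$ and $A$ so that the bracket is negative. For $t<A$, the same bound
holds with the bracket replaced by $K$.

The integral in Eq.~\eqref{e.boot} is thus $\lesssim\mu A+\|\xi_0\|$. The upper
bound on the growth factors also gives
$\|\xi_t\|\lesssim\|\xi_0\|+\mu\int d\nu/\ell$. If $\mu$ and $\|\xi_0\|$ are small,
both quantities stay below $\varepsilon/2$, and by continuity Eq.~\eqref{e.boot}
holds forever. Equation~\eqref{e.sandwich} then gives
$\limsup_t\ave{\ell}\lesssim\mu$. With Eq.~\eqref{e.gamma}, this proves part (ii).

\section{Discussion and Summary}

No duality was observed for the Moran process in Ref.~\cite{baek}. The selection
of cooperation nevertheless carries over. Let each of $N$ individuals reproduce
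at a rate equal to a fixed constant larger than $c$ plus its mean payoff, with
the offspring replacing a uniformly chosen individual. Let each individual also
redraw its strategy from $\nu$ at rate $\mu$. Finally, let every intended move be
reversed with an error probability $\zeta\ge0$.

\medskip\noindent\textbf{Corollary.} {\it Let $c/b<\kappa$ and $\varepsilon>0$, and
fix $\mu\in(0,\mu_0)$ as in part (i). For all sufficiently large $N$ and
sufficiently small $\zeta$, the expected cooperation rate in any stationary
distribution of this process is at least $1-2\varepsilon$.}
\medskip

The proof is a standard mean-field argument (compare Ref.~\cite{benaim}). For
$|h|\le1$, the population average $\ave{h}$ has the drift prescribed by
Eq.~\eqref{e.rd} up to $O(1/N+\zeta)$, and its martingale part has variance
$O(t/N)$. The bounded Lipschitz unit ball on $\Sigma$ is totally bounded in the
supremum norm. Since $\pi$ is smooth, the right-hand side of Eq.~\eqref{e.rd} is
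Lipschitz in the dual norm. By Gronwall's inequality, the process therefore
converges to RD on bounded time intervals, uniformly in its initial state. Any
limit of stationary distributions as $N\to\infty$ and $\zeta\to0$ is thus
invariant under RD. By part (i) and Fatou's lemma, $\Gamma$ has mean at least
$1-\varepsilon$ under such a limit. Errors change the cooperation rate by
$O(\zeta)$, so the corollary follows by compactness.

The order of limits matters here. The cycles of Ref.~\cite{imhof10} arise when
$\mu\to0$ at fixed $N$, so that no standing variation is left. We take $N$ large
at fixed $\mu$, which is closer to the regime where simulations find that
mutation supports cooperation~\cite{tkadlec,nowak26}.

The theorem has several limitations. Part (i) concerns time averages, and it does
not exclude rare bursts of defection. The bound $\mu_0$ is not explicit and may
depend on $\delta$. The value $1-1/(2\ln2)$ is thus a limit of thresholds, and we
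make no claim at $\delta=1$ or at $c/b=\kappa$. Our mutation rate is independent
of payoff, whereas mutation is tied to reproduction in Ref.~\cite{baek}. The proof
also relies on Eq.~\eqref{e.pay}, so it covers neither general memory-one
strategies nor non-additive payoffs.

In summary, selection among reactive strategies is symmetric under the duality,
but mutation lets the population cross the hyperplane $m=0$ in only one
direction. Whether cooperation then prevails from every initial state is decided
by comparing TFT with its dual against a random mutant. For uniform mutation, the
duality gives $\pi(\mathrm{TFT},\nu)+\pi(\mathrm{STFT},\nu)=2\pi(\nu,\nu)$. Apart
from the borderline case, rare uniform mutation therefore brings every population
to nearly full time-averaged cooperation exactly when TFT scores above average in
a tournament of random reactive strategies.

\begin{thebibliography}{99}
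\bibitem{axelrod} R. Axelrod, \emph{The Evolution of Cooperation} (Basic Books,
New York, 1984).
\bibitem{five} M. A. Nowak, Science \textbf{314}, 1560 (2006).
\bibitem{ns90} M. A. Nowak and K. Sigmund, Acta Appl. Math. \textbf{20}, 247
(1990).
\bibitem{ns92} M. A. Nowak and K. Sigmund, Nature \textbf{355}, 250 (1992).
\bibitem{baek} S. K. Baek, S. D. Yi, and H.-C. Jeong, \emph{Duality between
cooperation and defection in the presence of tit-for-tat in replicator dynamics},
arXiv:1709.10243 (2017).
\bibitem{laporte} P. LaPorte, C. Hilbe, and M. A. Nowak, PLoS Comput. Biol.
\textbf{19}, e1010987 (2023).
\bibitem{balabanova} N. A. Balabanova, M. H. Duong, and C. Hilbe,
arXiv:2411.09535 (2024).
\bibitem{imhof05} L. A. Imhof, D. Fudenberg, and M. A. Nowak, Proc. Natl. Acad.
Sci. USA \textbf{102}, 10797 (2005).
\bibitem{brandt} H. Brandt and K. Sigmund, J. Theor. Biol. \textbf{239}, 183
(2006).
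\bibitem{toupo} D. F. P. Toupo, D. G. Rand, and S. H. Strogatz, Int. J. Bifurcat.
Chaos \textbf{24}, 1430035 (2014).
\bibitem{nunez} I. N\'u\~nez Rodr\'{\i}guez and A. G. M. Neves, arXiv:1509.01225
(2015).
\bibitem{akin} E. Akin, arXiv:1211.0969 (2012).
\bibitem{imhof10} L. A. Imhof and M. A. Nowak, Proc. R. Soc. B \textbf{277}, 463
(2010).
\bibitem{baek16} S. K. Baek, H.-C. Jeong, C. Hilbe, and M. A. Nowak, Sci. Rep.
\textbf{6}, 25676 (2016).
\bibitem{tkadlec} J. Tkadlec, C. Hilbe, and M. A. Nowak, Proc. Natl. Acad. Sci.
USA \textbf{120}, e2221080120 (2023).
\bibitem{nowak26} M. A. Nowak, arXiv:2608.06147 (2026).
\bibitem{wolfe} J. P. Wolfe and J. B. Plotkin, arXiv:2610.15054 (2026).
\bibitem{mcnamara} J. M. McNamara, Z. Barta, and A. I. Houston, Nature
\textbf{428}, 745 (2004).
\bibitem{spichtig} M. Spichtig and M. Egas, Games \textbf{10}, 4 (2019).
\bibitem{binmore} K. Binmore and L. Samuelson, Rev. Econ. Stud. \textbf{66}, 363
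(1999).
\bibitem{press} W. H. Press and F. J. Dyson, Proc. Natl. Acad. Sci. USA
\textbf{109}, 10409 (2012).
\bibitem{kingman} J. F. C. Kingman, J. Appl. Probab. \textbf{15}, 1 (1978).
\bibitem{hsv} J. Hofbauer, S. Sorin, and Y. Viossat, Math. Oper. Res.
\textbf{34}, 263 (2009).
\bibitem{benaim} M. Bena\"{\i}m and J. W. Weibull, Econometrica \textbf{71}, 873
(2003).
\end{thebibliography}
```

```latex
\appendix
\section*{Derivation of Eq.~\eqref{e.key}}

We have $1<\theta<V$ and $n\lesssim RJ$. Put
\[
\alpha=\frac{\theta-1}{5(1+3\theta)}<\frac1{15},\qquad
\sigma=\frac{1-2\alpha}{1-\alpha}\in\left(\frac12,1\right).
\]
If $n$ is bounded by a constant, then $Y\asymp\nu$ and Eq.~\eqref{e.key} is
immediate. By Eq.~\eqref{e.point}, it therefore suffices to show for large $n$
that
\begin{equation}
\ave{gu_+}_Y\le KR^\sigma\ave{lu^2}_Y+o(1)\left(1+\ave{gu_-}_Y\right),
\label{e.goal}
\end{equation}
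where $o(1)$ now refers to $n\to\infty$, uniformly in $X$ and $R$.

\emph{Case 1: $J\ge n^\alpha$.} Where $u>0$, we have $f\ge(\theta-1)g$. Let
$g_0=K_0\ln n/J$ with a large constant $K_0$. On the set $\{u>0,\ g\ge g_0\}$,
Eq.~\eqref{e.gap} and (c) give
\[
e^{\psi_X}\le n^{-7}e^M\le n^{-7}\left(1+Kn^6\ave{lu^2}_Y\right).
\]
This set contributes at most $o(1)(1+\ave{lu^2}_Y)$ to $\ave{gu_+}_Y$. For large
$n$ we have $g_0\le1/2$, so the rest contributes at most $2g_0\ave{l|u|}_Y$.

To compare $|u|$ with $u^2$, fix $l$, and let $v_1$ maximize $\psi_X(\cdot,l)$ on
the strip $|u|\le n^{-1/2}$. Since $\partial_v^2\psi_X=O(n)$, we have
$\psi_X(v,l)\ge\psi_X(v_1,l)-K$ on at least one of the two intervals
$n^{-1/2}\le\pm u\le2n^{-1/2}$. By (a), the integral of $l\,dY$ over the strip is
then at most $K$ times its integral outside the strip, and the latter is at most
$n\ave{lu^2}_Y$. Hence $\ave{l|u|}_Y\lesssim\sqrt n\,\ave{lu^2}_Y$. Finally,
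\[
g_0\sqrt n\lesssim\frac{\sqrt R\,\ln n}{\sqrt J}\lesssim\sqrt R\le R^\sigma ,
\]
which proves Eq.~\eqref{e.goal} in this case.

\emph{Case 2: $J<n^\alpha$.} Now $n\lesssim R^{1/(1-\alpha)}$. By Eq.~\eqref{e.B},
$F_X(V)\le M-B_X(V)\le KJ$. Equation~\eqref{e.F} at $v=V$ then gives
$n\lesssim J+\ave{u^2}_X$, so $\ave{u^2}_X\gtrsim n$ for large $n$. Using
Eq.~\eqref{e.F} once more, we find
\[
(v+\theta)F_X(v)\le Kn^\alpha-(V-v)\,n/K .
\]
The values of $v$ with $F_X(v)\ge-n^{1-2\alpha}$ thus lie within $o(1)$ of $V$,
where $u\gtrsim1$. By (a), the conditional mean of $l$ there is
$\gtrsim n^{2\alpha-1}$. Their contribution to $\ave{gu_+}_Y$ is therefore
$\lesssim n^{1-2\alpha}\ave{lu^2}_Y\lesssim R^\sigma\ave{lu^2}_Y$.

Let $B_*=\max_{\theta\le v\le V}B_X(v)$. By (b), the remaining values of
$v>\theta$ contribute $\lesssim e^{B_*}n^{4\alpha-2}$. If $B_*\le\ln n$, this is
$o(1)$. Suppose instead that $B_*>\ln n$. Since $(v+\theta)B_X(v)$ is
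nonincreasing,
\[
B_X(v)\ge\frac{4\theta}{1+3\theta}\,B_*=(1+5\alpha)B_*
\qquad\mbox{for }1\le v\le\frac{1+\theta}2 .
\]
On this interval $u_-\gtrsim1$ and $F_X\ge-Kn$. Property (a) then gives
$\ave{gu_-}_Y\gtrsim e^{B_*}n^{5\alpha-2}$, so the remaining contribution is
$O(n^{-\alpha})\ave{gu_-}_Y$. This proves Eq.~\eqref{e.goal}, and hence
Eq.~\eqref{e.key}.

\end{document}
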